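# Closed forms of the Green's function in half space with Robin boundary condition: a complete classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the Green's function of the Laplace or Helmholtz equation in a half space with Robin boundary condition has a closed form. By a closed form we mean a finite formula, explicit or implicit, built from algebraic operations and arbitrary analytic functions of one variable. For dimension $n\ge2$, wave number $k$ and constant impedance $Z\ne0$, we prove that one exists if and only if $n$ is even and $k=0$, or $n$ is odd and $k^2+Z^2=0$. In particular, the three-dimensional Laplace problem, which governs deep water waves, has none. We also exclude closed forms for Sommerfeld's reflected field above the interface of two media with distinct nonzero wave numbers, when no pole lies on the integration path. The same holds for lossless three-dimensional layered slabs, including water of finite depth. The proofs apply differential Galois theory to the linearization of a hypothetical formula.

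## 1 Introduction

The half-space problem with a Robin boundary condition is a basic model for waves near a flat surface. For the Laplace equation it describes time-harmonic gravity waves on deep water [18]. For the Helmholtz equation it describes sound above an absorbing ground [17]. Two close relatives are Sommerfeld's problem of a source above a penetrable medium [22] and the water wave problem in finite depth [14].

Boundary integral methods for these problems evaluate the Green's function many times, so an explicit formula is valuable. For the Laplace equation in two dimensions, Hein, Durán and Nédélec [11] found one in terms of the exponential integral, and it became the basis of a fast multipole method (FMM) [20]. In three dimensions one works with integrals, series, approximations in two variables [18] or incomplete cylindrical functions [1]. Xiang, Wang, Zhang and Cai [25] recently derived the two-dimensional FMM directly from the Fourier integral. One of their reasons is that a closed form in three dimensions remains an open problem.

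A negative answer should not depend on a list of permitted special functions. Liouville's theory and its recent extensions [13, 21] treat prescribed classes of functions. If all analytic functions of one variable are permitted, the question becomes an instance of the analytic form of Hilbert's thirteenth problem. Ostrowski's classical example [19] rests on the absence of any algebraic differential equation, so that approach cannot apply to a Green's function. Beloshapka developed a theory of such superpositions [3] and studied it for constant-coefficient systems [4]. Stepanova [23] constructed differentially algebraic functions which are not superpositions. To our knowledge, these works do not decide the question for the kernels above.

In this article, we settle the problem raised in [25] in the negative, and we find all dimensions and parameters for which the half-space Green's function has a closed form. For $Z\neq0$ the answer is as follows.

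| | $k=0$ | $k^2+Z^2=0$ | all other $k$ |
|---|---|---|---|
| $n$ even | closed form | none | none |
| $n$ odd | none | closed form | none |

We also prove nonexistence for Sommerfeld's problem with distinct nonzero wave numbers and for lossless slabs in three dimensions. The precise assumptions are in Theorems 2.2 and 2.3.

The main idea is that each one-variable function in a formula determines an ideal in the Lie algebra of the differential Galois group. The iterated commutator of these ideals must annihilate the function that the formula represents. Several ingredients are borrowed:

- The use of Kähler differentials goes back to Ax [2], and the connection form is used as in [5].
- The commutator step resembles the Goursat–Kolchin–Ribet argument [15, 16].
- Lemma 3.1(iv) adapts the finiteness of abelian relations in web geometry [6].
- Irreducibility by Fourier transform is a method of Katz [15].
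- Section 4.3 uses Laplace's cascade [7] and a leading-exponent argument in the style of [19].

The rest of the paper is organized as follows. Section 2 introduces the Green's functions and states the results. Section 3 develops the obstruction, and Section 4 applies it. Section 5 gives the exceptional closed forms, and Section 6 concludes. Two lemmas are proved in the appendices.

## 2 The Green's functions and their closed forms

### 2.1 The Green's functions in half space and layered media

Let $\boldsymbol r=(\boldsymbol x,y)$ and $\boldsymbol r'=(\boldsymbol x',y')$ be the target and the source in $\mathbb R^{n-1}\times\mathbb R$, $n\ge2$. Set
$$\rho=|\boldsymbol x-\boldsymbol x'|,\qquad h=y+y',\qquad r=\sqrt{\rho^2+h^2}.$$
Wave numbers lie in the closed first quadrant of $\mathbb C$. The free space Green's functions are
$$\Phi_2=\tfrac{\mathrm i}{4}H_0^{(1)}(kr),\qquad \Phi_3=\frac{e^{\mathrm ikr}}{4\pi r},\qquad \Phi_{n+2}=\mathcal R\Phi_n,\qquad \mathcal R:=-\frac1{2\pi\rho}\partial_\rho,$$
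with $\Phi_2=-\frac1{2\pi}\ln r$ if $k=0$.

**Half space.** Consider $(\Delta+k^2)G=-\delta(\boldsymbol r-\boldsymbol r')$ in $y>0$, with $\partial G/\partial\boldsymbol n-ZG=0$ on $y=0$ and $\boldsymbol n$ pointing downward. A Fourier transform in $\boldsymbol x$ gives
$$G=\Phi_n(|\boldsymbol r-\boldsymbol r'|)+\Phi_n(r)+2ZP_n(\rho,h),\qquad (\partial_h+Z)P_n=-\Phi_n(r).\tag{2.1}$$
For example, if $n=3$ and $k=0$, then
$$P_3=\frac1{4\pi}\int_0^\infty\frac{e^{-\lambda h}J_0(\lambda\rho)}{\lambda-Z}\,d\lambda,$$
understood by limiting absorption when $Z>0$. We only use (2.1) and the analyticity of $P_n$, so the radiation condition plays no role.

**Two layers.** Let the wave number be $k_1$ in $y>0$ and $k_2$ in $y<0$. Require that $G$ is continuous and $\partial_yG|_{y=0+}=\nu\,\partial_yG|_{y=0-}$. For $y,y'>0$, the reaction field is the Sommerfeld integral
$$G^{\rm r}=\frac1{(2\pi)^{n-1}}\int_{\mathbb R^{n-1}}\frac{\gamma_1-\nu\gamma_2}{\gamma_1+\nu\gamma_2}\,\frac{e^{\mathrm i\boldsymbol\xi\cdot(\boldsymbol x-\boldsymbol x')-\gamma_1h}}{2\gamma_1}\,d\boldsymbol\xi,\tag{2.2}$$
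where $\gamma_j=(|\boldsymbol\xi|^2-k_j^2)^{1/2}$ lies in the closed fourth quadrant.

**Slab.** Let $n=3$ and consider $\nabla\cdot(a\nabla G)+ak^2G=-\delta(\boldsymbol r-\boldsymbol r')$ in $0<y<H$. Here $a(y)>0$ and $k(y)^2\in\mathbb R$ are constant on each of finitely many layers. Each face carries a Dirichlet, Neumann or real Robin condition. Then
$$G=\frac1{2\pi}\sum_m\varphi_m(y)\varphi_m(y')K_0(\kappa_m\rho),\tag{2.3}$$
where the $\varphi_m$ are the normalized eigenfunctions of $-(a\varphi')'-ak^2\varphi=\kappa^2a\varphi$. In the finitely many terms with $\kappa_m^2\le0$, $K_0$ stands for the outgoing solution or a logarithm. The eigenvalues are simple and $\kappa_m\sim m\pi/H$. In each layer, every derivative of $\varphi_m$ grows at most polynomially in $m$.

### 2.2 Closed forms

**Definition 2.1.** An analytic function $F(x_1,\dots,x_N)$ has a *closed form* if, in a complex neighborhood of some point of its domain, there are holomorphic functions
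$$z_1=x_1,\ \dots,\ z_N=x_N,\quad z_{N+1},\ \dots,\ z_m=F$$
which satisfy $m-N$ equations of the types
$$p(z_1,\dots,z_m)=0\qquad\text{or}\qquad z_a-f(z_b)=0.\tag{2.4}$$
Each $p$ is a complex polynomial and each $f$ is an arbitrary holomorphic function of one variable. The Jacobian determinant of the equations with respect to $z_{N+1},\dots,z_m$, evaluated at $z(x)$, must not vanish identically.

**Remark 2.1.** An explicit formula is the case of a triangular system. The functions $f$ may be Bessel, Struve or hypergeometric functions, or functions designed for the problem. They may depend on $k$ and $Z$ in any way.

Closed forms are preserved by algebraic operations, by composition with functions of one variable, and by algebraic changes of variables. They are preserved by differentiation, as one sees by adjoining the functions $f'(z_b)$ and differentiating (2.4). They are also preserved when some variables are fixed at generic real values. We may therefore regard the kernels above as functions of $(\rho,h)$ or $(\rho,y)$.

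**Theorem 2.1.** *Let $n\ge2$ and $Z\in\mathbb C\setminus\{0\}$. The Green's function (2.1) has a closed form if and only if $n$ is even and $k=0$, or $n$ is odd and $k^2+Z^2=0$.*

**Theorem 2.2.** *Let $n\ge2$, let $k_1,k_2$ be distinct and nonzero, and let $\nu\ne0$. Assume that $\gamma_1+\nu\gamma_2$ has no real zero, as is the case for all $\nu>0$. Then the reaction field (2.2) has no closed form.*

**Theorem 2.3.** *The Green's function (2.3) of a three-dimensional slab with real piecewise constant coefficients and real boundary conditions has no closed form.*

The last theorem covers water of finite depth and a point charge between two grounded plates.

## 3 An obstruction to closed forms

In this section there are two variables $x_1,x_2$, and $\partial_i=\partial/\partial x_i$. We start from the meromorphic functions on a small ball where the formula under study holds. By repeatedly adjoining algebraic elements and Picard–Vessiot extensions [24, Appendix D], we obtain an algebraically closed differential field $\mathbb K$ with constants $\mathbb C$, over which every integrable linear system has a fundamental matrix. Let $\mathbb A\subset\mathbb K$ be the algebraic closure of $\mathbb C(x_1,x_2)$.

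Let $\mathrm d$ be the Kähler differential of $\mathbb K$ over $\mathbb C$. It records algebraic relations only: $\mathrm du_1,\dots,\mathrm du_m$ are linearly independent exactly when $u_1,\dots,u_m$ are algebraically independent over $\mathbb C$. Define
$$\theta_u=\mathrm du-\partial_1u\,\mathrm dx_1-\partial_2u\,\mathrm dx_2 .$$
The map $u\mapsto\theta_u$ is a derivation. The forms $\theta_{u_j}$ are linearly independent exactly when the $u_j$ are algebraically independent over $\mathbb A$.

The $\theta_u$ span the space $\mathcal C$ of forms whose contractions with $\partial_1$ and $\partial_2$ vanish. Lie differentiation makes $\mathcal C$ a module over $\mathcal D=\mathbb K[\partial_1,\partial_2]$, with $\partial_i\theta_u=\theta_{\partial_iu}$.

For nonconstant $g\in\mathbb K$, put
$$D_g=(\partial_2g)\partial_1-(\partial_1g)\partial_2,\qquad L_g=\{u\in\mathbb K:D_gu=0\}.$$
Thus $L_g$ is the field of "functions of $g$". It is algebraically closed, and each $u\in L_g$ has a derivative $u'\in L_g$ defined by $\partial_iu=u'\partial_ig$. We call $g$ and $\tilde g$ *independent* if $\tilde g\notin L_g$. Otherwise $L_{\tilde g}=L_g$.

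Let $\mathcal M_g$ be the $L_g$-span of the forms $\mathrm du-u'\mathrm dg$ with $u\in L_g$, and let $\mathcal C_g=\mathbb K\otimes_{L_g}\mathcal M_g\subset\mathcal C$. These spaces depend only on $L_g$. Direct calculation gives
$$\partial_i(\mathrm du-u'\mathrm dg)=(\partial_ig)(\mathrm du'-u''\mathrm dg).\tag{3.1}$$
Hence $\mathcal M_g$ is a module over $L_g[d/dg]$, and $\mathcal C_g$ is a submodule of $\mathcal C$ on which $D_g$ acts only through the coefficients in $\mathbb K$. Finally, set
$$\mathcal H=\{\omega\in\mathcal C:\partial_1\omega=\partial_2\omega=0\},\qquad \mathcal H_g=\mathcal H\cap\mathcal C_g .$$
The following lemma is proved in Appendix A.

**Lemma 3.1.**

*(i) The map $\mathbb K\otimes_{\mathbb C}\mathcal H\to\mathcal C$ is injective. Its image $\mathcal T$ is the union of the finite-dimensional submodules of $\mathcal C$.*

*(ii) We have $\mathcal H_g\subset\mathcal M_g$, $\ \mathrm d\mathcal H\subset\Lambda^2_{\mathbb C}\mathcal H$ and $\mathrm d\mathcal H_g\subset\Lambda^2_{\mathbb C}\mathcal H_g$.*

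*(iii) If $g$ and $\tilde g$ are independent, then $\mathcal C_g\cap\mathcal C_{\tilde g}=0$.*

*(iv) Let $g_1,\dots,g_m$ be pairwise independent and $\omega_j\in\mathcal C_{g_j}$. If $\sum_j\omega_j\in\mathcal T$, then $\omega_j\in\mathbb K\mathcal H_{g_j}$ for every $j$.*

Definition 2.1 enters the obstruction only through the next lemma.

**Lemma 3.2.** *If $F$ has a closed form, then $\theta_F\in\mathcal C_{g_1}+\dots+\mathcal C_{g_m}$ for some pairwise independent $g_j$.*

*Proof.* A polynomial equation in (2.4) gives $\sum_a(\partial p/\partial z_a)\theta_{z_a}=0$. An equation $z_a=f(z_b)$ gives
$$\theta_{z_a}-f'(z_b)\theta_{z_b}=\mathrm dz_a-f'(z_b)\,\mathrm dz_b.$$
The right side lies in $\mathcal C_{z_b}$, or is zero if $z_b$ is constant. Since $\theta_{x_1}=\theta_{x_2}=0$, this is a linear system for the remaining $\theta_{z_a}$ whose matrix is the Jacobian. Inverting it and merging dependent arguments proves the lemma. ∎

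Now consider an integrable system $\partial_iY=A_iY$ over $\mathbb A$, with fundamental matrix $Y$. Let $\mathcal G$ be the Galois group of $\mathbb E=\mathbb A(Y)$ over $\mathbb A$, and let $\mathfrak g$ be its Lie algebra. We use the following standard facts [24, Chapter 1 and Appendix D].

- Each $X\in\mathfrak g$ defines a derivation $\delta_X$ of $\mathbb E$ over $\mathbb A$ by $\delta_XY=YX$.
- Since $\mathbb A$ is algebraically closed, $\mathcal G$ is connected. Moreover, for some invertible matrix $T$ over $\mathbb A$, the gauge transform $T^{-1}Y$ is a generic point of $\mathcal G$ over $\mathbb A$.

Put $A=A_1\mathrm dx_1+A_2\mathrm dx_2$ and
$$\Theta=Y^{-1}\theta_Y=Y^{-1}(\mathrm dY-AY).$$
This form is unchanged by gauge transformations over $\mathbb A$, so it takes values in $\mathfrak g$. Write $\Theta=\sum_a\vartheta_aX_a$ in a basis of $\mathfrak g$. Then
$$\theta_F=\sum_a(\delta_{X_a}F)\,\vartheta_a,\qquad F\in\mathbb E,\tag{3.2}$$
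because both sides are derivations over $\mathbb A$ which agree on $Y$. As $\mathbb E$ has transcendence degree $\dim\mathfrak g$ over $\mathbb A$, the $\vartheta_a$ are linearly independent. Integrability means $\mathrm dA=A\wedge A$, which gives
$$\mathrm d\Theta=-\Theta\wedge\Theta.\tag{3.3}$$
By Cartan's formula, it follows that $\vartheta_a\in\mathcal H$.

Let $\mathcal H^*$ be the complex dual of $\mathcal H$. Define a surjective map $\pi:\mathcal H^*\to\mathfrak g$ and subspaces $\mathfrak n_g$ by
$$\pi(\lambda)=\sum_a\lambda(\vartheta_a)X_a,\qquad \mathfrak n_g=\pi(\mathcal H_g^\perp).$$

**Theorem 3.1.** *Each $\mathfrak n_g$ is an ideal of $\mathfrak g$, and $\mathfrak n_g+\mathfrak n_{\tilde g}=\mathfrak g$ if $g$ and $\tilde g$ are independent. Suppose that $F\in\mathbb E$ has a closed form, and let $g_0$ be nonconstant. Then there are $g_1,\dots,g_m$, each independent of $g_0$, such that*
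$$\delta_XF=0\quad\text{for all }X\in\mathfrak c:=[\mathfrak n_{g_m},[\dots,[\mathfrak n_{g_1},\mathfrak n_{g_0}]\dots]].\tag{3.4}$$

*Proof.* By Lemma 3.1(ii), the formula
$$[\lambda,\lambda'](\omega)=-(\lambda\wedge\lambda')(\mathrm d\omega)$$
defines a skew bracket on $\mathcal H^*$, and $[\mathcal H^*,\mathcal H_g^\perp]\subset\mathcal H_g^\perp$. By (3.3), $\pi$ preserves brackets. Hence $\mathfrak n_g$ is an ideal. Lemma 3.1(iii) gives $\mathcal H_g^\perp+\mathcal H_{\tilde g}^\perp=\mathcal H^*$, and therefore $\mathfrak n_g+\mathfrak n_{\tilde g}=\mathfrak g$.

Add $g_0$ to the list in Lemma 3.2, and discard any member that depends on it. By (3.2) we have $\theta_F\in\mathcal T$, so Lemma 3.1(iv) gives $\theta_F\in\sum_{j=0}^m\mathbb K\mathcal H_{g_j}$. Take $\lambda_j\in\mathcal H_{g_j}^\perp$ and put
$$\lambda=[\lambda_m,[\dots,[\lambda_1,\lambda_0]\dots]].$$
Then $\lambda$ lies in every $\mathcal H_{g_j}^\perp$. Extending it $\mathbb K$-linearly to $\mathcal T$ and using (3.2), we obtain $0=\lambda(\theta_F)=\delta_{\pi(\lambda)}F$. The elements $\pi(\lambda)$ span $\mathfrak c$. ∎

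## 4 Analysis of the Green's functions

### 4.1 The half space

All negative cases of Theorem 2.1 reduce to one incomplete Bessel integral.

**Lemma 4.1.** *Let $E=e^{s(v-1/v)/2}$, and let $\mathcal I(s,v)$ be analytic with $v\partial_v\mathcal I=E$. Let $w(s)\ne0$ solve Bessel's equation of order zero. Then neither $\mathcal I$ nor $w'\mathcal I-w\,\partial_s\mathcal I$ has a closed form.*

*Proof.* The Bessel operator $\mathcal B=s^2\partial_s^2+s\partial_s+s^2$ satisfies
$$\mathcal BE=v\partial_v\big[\tfrac s2(v+v^{-1})E\big].$$
Adding a function of $s$ to $\mathcal I$ does not affect the claim, so we may assume $\mathcal B\mathcal I=\frac s2(v+v^{-1})E$. If $w_1,w_2$ are independent solutions of $\mathcal Bw=0$, then
$$Y=\begin{pmatrix}w_1&w_2&\mathcal I\\ w_1'&w_2'&\partial_s\mathcal I\\0&0&E\end{pmatrix}$$
is a fundamental matrix of a system over $\mathbb C(s,v)$. The elements of $\mathfrak g$ have the form
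$$X=\begin{pmatrix}B&b\\0&\beta\end{pmatrix},\qquad B\in\mathfrak{sl}_2,\quad b\in\mathbb C^2,\quad\beta\in\mathbb C.$$
Every $B$ occurs, because Bessel's equation of order zero has Galois group $SL_2$ [16]. Let $V\cong\mathbb C^2$ be the space of all such matrices with $B=0$ and $\beta=0$. The bracket with $X$ acts on $V$ as $B-\beta$.

We first show that $\mathcal I$ is transcendental over $L_s(v,E)$. Otherwise, taking a trace would give an antiderivative of $E/v$ with respect to $v$ in this field. By Liouville's criterion for integrating an exponential, some $a\in L_s(v)$ would then satisfy
$$\partial_va+\tfrac s2(1+v^{-2})a=v^{-1}.$$
Such an $a$ has no finite pole other than $0$, so it is a Laurent polynomial. Let $p$ and $q$ be its highest and lowest degrees. The left side then has nonzero terms of the two distinct degrees $p$ and $q-2$, which is impossible.

Consequently there is a derivation $\delta$ of $\mathbb K$ which vanishes on $L_s(v,E)$ and has $\delta\mathcal I=1$. Contraction with $\delta$ annihilates $\mathcal H_s\subset\mathcal M_s$, and $\Theta(\delta)=Y^{-1}\delta Y$ is a nonzero element of $\mathbb K\otimes V$. Composing with a suitable $\mathbb C$-linear map $\mathbb K\to\mathbb C$ gives $V\cap\mathfrak n_s\ne0$. Since $\mathfrak g$ acts irreducibly on $V$, we conclude that $V\subset\mathfrak n_s$.

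The upper left block of $\Theta$ has entries in $\mathcal H_s$, so $B=0$ on $\mathfrak n_s$. If $g$ is independent of $s$, then $\mathfrak n_g+\mathfrak n_s=\mathfrak g$, so every $B$ occurs in $\mathfrak n_g$. Thus $[\mathfrak n_g,V]=V$. With $g_0=s$, the ideal $\mathfrak c$ in (3.4) therefore contains $V$.

For $b\in V$, put $w_b=b_1w_1+b_2w_2$. Then
$$\delta_b\mathcal I=w_b,\qquad \delta_b(w'\mathcal I-w\,\partial_s\mathcal I)=w'w_b-ww_b'.$$
Both are nonzero for a suitable $b$, so Theorem 3.1 excludes a closed form. ∎

*Proof of Theorem 2.1.* The function $G$ has a closed form exactly when $P_n$ does. Two solutions of the equation in (2.1) differ by $e^{-Zh}b(\rho)$, which is a closed form. Hence we may choose any solution. Examples 1 and 2 below prove sufficiency.

For necessity, let $\mu^2=k^2+Z^2$. We choose $P_n$ so that
$$\Big(\partial_\rho^2+\frac{n-2}{\rho}\partial_\rho+\mu^2\Big)P_n=(\partial_h-Z)\Phi_n,\qquad P_{n+2}=\mathcal RP_n.\tag{4.1}$$
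This is possible. For $n=2,3$, the difference of the two sides of the first equation is annihilated by $\partial_h+Z$, so it can be removed by a choice of $b(\rho)$. Applying $\mathcal R$ then gives the higher dimensions.

If $\mu\ne0$, (4.1) expresses $P_n$ through $P_{n+2}$, $\Phi_n$ and their derivatives. A closed form in dimension $n+2$ then gives one in dimension $n$.

*Odd $n$ and $\mu\ne0$.* It suffices to treat $n=3$. Make the algebraic change of variables
$$s=\mu\rho,\qquad v=\frac{(Z+\mathrm ik)(h+r)}{\mu\rho}.$$
Then $E=e^{Zh+\mathrm ikr}$ and $v\partial_v=r\partial_h$. By (2.1), the function $\mathcal I=-4\pi e^{Zh}P_3$ satisfies $v\partial_v\mathcal I=E$. Lemma 4.1 shows that $P_3$ has no closed form.

*Even $n$ and $k\ne0$.* Suppose that $P_n$ has a closed form. We claim that $R=(\partial_\rho+\mathrm i\mu)P_2$ has one. This is clear if $n=2$ or $\mu\ne0$. If $\mu=0$, then $\partial_\rho^2P_2$ has a closed form by (4.1). For $n\ge4$, $P_n$ therefore differs by a closed form from a nonzero multiple of $\rho^{3-n}\partial_\rho P_2$, which proves the claim.

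Now take
$$s=kr,\qquad v=-\frac{\mathrm i(Z+\mu)(\rho+\mathrm ih)}{kr},\qquad w(s)=\Phi_2(r).$$
Here $Z+\mu\ne0$, and $E=e^{Zh-\mathrm i\mu\rho}$. By (2.1) and (4.1), $u=ER$ satisfies
$$\partial_\rho u=E\,\partial_hw-w\,\partial_hE,\qquad \partial_hu=-(E\,\partial_\rho w-w\,\partial_\rho E).$$
Since $\rho\partial_h-h\partial_\rho=\mathrm iv\partial_v$, we obtain $v\partial_vu=\mathrm is(w'E-w\,\partial_sE)$. Thus
$$u=\mathrm is\,(w'\mathcal I-w\,\partial_s\mathcal I)+b(s)$$
for some function $b$. This contradicts Lemma 4.1. ∎

### 4.2 Two layers

Here we use the exponential behavior at infinity. Put $t=h$ and $\phi=\rho/h$, and let $\mathbb F$ be the algebraic closure of $\mathbb C(\phi)$. Embed $\mathbb A$ in the field of Puiseux series in $1/t$ over $\mathbb F$.

A system over $\mathbb A$ gives an ordinary differential equation in $t$. By the Hukuhara–Turrittin theorem [24, Chapter 3], its formal solutions contain well-defined factors $e^{q_j}$, where each $q_j$ is a polynomial in a root of $t$ without constant term. We call the $q_j$ the *exponents*. They are gauge invariant and add under tensor products. The exponents of a subsystem are among those of the system.

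Let $c^2=k_2^2-k_1^2\ne0$ and $\Gamma=\partial_h^2-c^2$. Define
$$S(\rho,h)=\frac1{(2\pi)^{n-1}}\int_{\mathbb R^{n-1}}\frac{e^{\mathrm i\boldsymbol\xi\cdot(\boldsymbol x-\boldsymbol x')-\gamma_1h}}{2\gamma_1\gamma_2}\,d\boldsymbol\xi .$$
The next lemma is proved in Appendix B.

**Lemma 4.2.** *If $k_1,k_2$ are distinct and nonzero, then $S$ and five of its derivatives solve an integrable system of rank six which is irreducible over $\mathbb A$. Its exponents are $\pm\mathrm ik_1r$ and the four functions $\pm ch\pm\mathrm ik_2\rho$.*

**Lemma 4.3.** *Suppose that all entries of the form $\Theta$ of a system lie in one space $\mathcal H_g$. Then its exponents that are linear in $t$ span at most one dimension over $\mathbb C$.*

*Proof.* By Lemma 3.1(ii), $\Theta$ is defined over a finitely generated subfield $L\subset L_g$. Let $a_1,\dots,a_e$ be a transcendence basis of $L$. Since $\mathrm dY=AY+Y\Theta$, the field generated by $L$, $x_1$, $x_2$, $A_1$, $A_2$ and $Y$ is algebraic over $\mathbb C(x_1,x_2,a_1,\dots,a_e)$. Its transcendence degree is at least $e+1$, because $x_1$ or $x_2$ lies outside $L_g$.

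Hence $x_1,x_2$ and all but at most one of the $a_l$ form a transcendence basis. Fix the $a_l$ in this basis at general complex values. Then $Y$ becomes an invertible matrix $T$ over $\mathbb A$, and the remaining $a_l$, if there is one, becomes some $s\in\mathbb A$. Moreover, $\mathrm dT-AT$ is zero or a multiple of $\mathrm ds$.

If it is zero, all exponents vanish. Otherwise the gauge transformation $T$ turns the matrix $A$ into $B\,\mathrm ds$. Integrability shows that $B$ is an algebraic function of $s$ alone.

Let $s_0\in\mathbb F\cup\{\infty\}$ be the limit of $s$ as $t\to\infty$. If $s_0\in\mathbb F\setminus\mathbb C$, then $B(s)\partial_ts=o(1/t)$, and again all exponents vanish. Otherwise the local parameter $\tau=s-s_0$, or $\tau=1/s$, has a leading term $\psi t^{-p}$ with $p>0$ and $\psi\in\mathbb F\setminus\{0\}$. The exponents are the principal parts of Puiseux polynomials in $1/\tau$ with complex coefficients. Those which are linear in $t$ therefore lie in $\mathbb C\,\psi^{-1/p}t$. ∎

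*Proof of Theorem 2.2.* Under the integral sign, $\partial_h$ and $\Gamma$ multiply by $-\gamma_1$ and $\gamma_2^2$. With wave number $k_1$ in $\Phi_n$, this gives
$$(\partial_h^2-\nu^2\Gamma)G^{\rm r}=(\partial_h^2+\nu^2\Gamma)\Phi_n(r)+2\nu\,\partial_h\Gamma S.\tag{4.2}$$
Suppose that $G^{\rm r}$ has a closed form. Then so does the nonzero function $F=\partial_h\Gamma S$.

Take a fundamental matrix $Y$ of the system in Lemma 4.2 whose first column is the solution formed from $S$. Then $F=\ell Ye_1$ for a row vector $\ell$ over $\mathbb A$. The algebra $\mathfrak g$ acts irreducibly on $\mathbb C^6$. The map $e\mapsto\ell Ye$ on $\mathbb C^6$ has a $\mathfrak g$-invariant kernel, so it is injective. By (3.4), the ideal $\mathfrak c$ annihilates $e_1$. The common kernel of an ideal is $\mathfrak g$-invariant, and hence $\mathfrak c=0$.

By irreducibility, $\mathfrak g$ is reductive, its center acts by scalars, and $\mathbb C^6=\bigotimes_aV_a$. Here $V_a$ is a nontrivial irreducible representation of the $a$-th simple ideal $\mathfrak s_a$. Since $\dim V_a\ge2$, there are at most two factors.

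Every ideal either contains $\mathfrak s_a$ or commutes with it. As $\mathfrak c=0$, for each $a$ some $\mathfrak n_g$ commutes with $\mathfrak s_a$. It therefore acts trivially on $\operatorname{End}V_a$, the associative algebra generated by $\mathfrak s_a$.

Gauge transform $Y$ into $\mathcal G$ and apply the representation on $\operatorname{End}V_a$. We obtain a system $W_a$ over $\mathbb A$ whose form is the image of $\Theta$. This form is annihilated by $\mathcal H_g^\perp$, so its entries lie in $\mathcal H_g$.

The tensor product of the $W_a$ is the endomorphism system of the original one, whose exponents are the differences $q_i-q_j$. Each $W_a$ is also a subsystem of it, so the exponents of $W_a$ are linear in $t$. By Lemma 4.3, the differences $q_i-q_j$ span at most two dimensions over $\mathbb C$. By Lemma 4.2, their span contains the three independent functions $r$, $\rho$ and $h$. This is a contradiction. ∎

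### 4.3 The slab

For the slab we do not have a system of finite rank to start from. Instead, we show that a closed form forces an ordinary differential equation, and that no such equation exists.

**Lemma 4.4.** *Let $F(\rho,y)$ have a closed form and satisfy $(\partial_\rho^2+\rho^{-1}\partial_\rho+\partial_y^2+k^2)F=0$ with constant $k$. Then $F$ and its derivatives generate a field of finite transcendence degree.*

*Proof.* Put $D_\pm=\partial_\rho\pm\mathrm i\partial_y$ and $\beta_0=-k^2-1/(4\rho^2)$. The operator $\mathcal P=D_+D_--\beta_0$ annihilates $U=\rho^{1/2}F$. Its coefficients are algebraic, so it also annihilates $\theta_U$. Write $\theta_U=\sum_j\omega_j$ as in Lemma 3.2. By Lemma 3.1(iv), each $\mathcal P\omega_j$ lies in $\mathcal T$.

It suffices to prove that every $\omega_j$ lies in $\mathcal T$. Indeed, the forms $\theta$ of all derivatives of $U$ then span a finite-dimensional space.

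Suppose that $\omega_j\notin\mathcal T$, and let $g=g_j$. We have $\omega_j\in\mathbb K\otimes N$ for a finitely generated submodule $N\subset\mathcal M_g$. Over the principal ideal domain $L_g[d/dg]$, $N$ is the direct sum of a finite-dimensional module and a free module. Projection onto a suitable free generator $\chi$ sends $\omega_j$ to
$$w_0=\sum_{l=0}^pa_l\chi^{(l)},\qquad a_p\ne0,\qquad \partial_i\chi^{(l)}=(\partial_ig)\chi^{(l+1)}.$$
The $\mathbb K$-span of the $\chi^{(l)}$ has no nonzero finite-dimensional submodule, so $\mathcal Pw_0=0$. The coefficient of $\chi^{(p+2)}$ gives $(D_+g)(D_-g)=0$. By symmetry, assume $D_-g=0$. Then $D_+$ raises the order in $\chi$ by exactly one.

Starting from $\alpha_0=0$, define
$$w_{l+1}=(D_-+\alpha_l)w_l,\qquad \alpha_{l+1}=\alpha_l-\frac{\partial_\rho\beta_l}{\beta_l},\qquad \beta_{l+1}=\beta_l+\partial_\rho\alpha_{l+1}.$$
The $\beta_l$ are nonzero rational functions of $\rho$. Indeed, they tend to $-k^2$ at infinity if $k\ne0$. If $k=0$, then $\alpha_l=2l/\rho$ and $\beta_l=-(l+\frac12)^2/\rho^2$.

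Induction gives $D_+w_{l+1}=\beta_lw_l$. Thus every $w_{l+1}$ is nonzero and has order one less than $w_l$, which is impossible. ∎

*Proof of Theorem 2.3.* Suppose that $G$ has a closed form. Fix a generic source with $\varphi_m(y')\ne0$ for all $m$, and subtract the terms with $\kappa_m^2\le0$. After renumbering,
$$F=\sum_{m\ge1}\psi_m(y)K_0(\kappa_m\rho),\qquad 0<\kappa_1<\kappa_2<\cdots,$$
has a closed form in some layer. The $\psi_m$ are linearly independent there. By Lemma 4.4, some nonzero polynomial $Q$ satisfies
$$Q(\rho,y,F,\partial_yF,\dots,\partial_y^pF)=0.\tag{4.3}$$
By analyticity, this holds for all $\rho>0$ and all $y$ in the layer.

Write the asymptotic expansion of $K_0(z)$ as $e^{-z}\widehat K(z)$, with $\widehat K\in z^{-1/2}\mathbb C[[1/z]]$. By the theorem of Siegel and Kolchin [16], the Bessel equations for $K_0(\kappa_1\rho),\dots,K_0(\kappa_m\rho)$ have joint Galois group $SL_2^m$ over $\mathbb C(\rho)$. This group has no nontrivial abelian quotient, so it is unchanged when the exponentials $e^{\kappa_j\rho}$ are adjoined.

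Any nonzero solutions of these $m$ equations are thus algebraically independent over the enlarged field. Applying this to the formal solutions shows that the series $\widehat K(\kappa_j\rho)$ are algebraically independent over $\mathbb C(\rho)$.

Replace $F$ in the left side of (4.3) by $\sum_mt_m\psi_m(y)$, with indeterminates $t_m$. The result is not zero, because the Wronskian of $\psi_1,\dots,\psi_{p+1}$ is not identically zero. Fix a real $y$ for which it remains nonzero, and give $t_m$ the weight $\kappa_m$. Only finitely many monomials in the $t_m$ have weight below a given bound. Let $Q_\sigma(\rho,t_1,t_2,\dots)$ be the nonzero part of least weight $\sigma$.

The growth bounds in Section 2.1 and (4.3) give, for some $\varepsilon>0$,
$$Q_\sigma\big(\rho,K_0(\kappa_1\rho),K_0(\kappa_2\rho),\dots\big)=O(e^{-(\sigma+\varepsilon)\rho}),\qquad\rho\to\infty.$$
Multiplying by $e^{\sigma\rho}$ and taking asymptotic expansions yields $Q_\sigma(\rho,\widehat K(\kappa_1\rho),\dots)=0$. This contradicts algebraic independence. ∎

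## 5 Examples

The first two examples complete the proof of Theorem 2.1. The third concerns the assumptions of Theorem 2.2.

**Example 1:** For $n=2$ and $k=0$, differentiation shows that
$$P_2=\frac{\ln r}{2\pi Z}-\frac1{4\pi Z}\sum_\pm e^{-Z(h\pm\mathrm i\rho)}\,\mathrm{Ei}\big(Z(h\pm\mathrm i\rho)\big)$$
solves the equation in (2.1). Up to surface waves, this is the formula of [11]. Applying $\mathcal R$ gives a closed form in every even dimension.

**Example 2:** For $n=3$ and $Z=\pm\mathrm ik$, a solution is
$$P_3=\mp\frac1{4\pi}e^{-Zh}\,\mathrm{Ei}\big(\mathrm ik(r\pm h)\big).$$
Applying $\mathcal R$ gives a closed form in every odd dimension. This matched impedance is already known to be special; see [17] and the companion paper cited there.

**Example 3:** If $k_1=k_2$ and $\nu\neq-1$, then (2.2) is the field of a single image. If $n=3$ and $k_2=0\neq k_1$, Foster's integral [8], [9, 6.637] gives
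$$S=\frac1{4\pi}I_0\Big(-\frac{\mathrm ik_1}2(r-h)\Big)K_0\Big(-\frac{\mathrm ik_1}2(r+h)\Big).$$
For $\nu=1$, the left side of (4.2) is $c^2G^{\rm r}$, so $G^{\rm r}$ has a closed form. Thus neither "distinct" nor "nonzero" can simply be dropped from Theorem 2.2.

## 6 Conclusion

We have classified the dimensions, wave numbers and nonzero impedances for which the half-space Robin Green's function has a closed form. The two-dimensional Laplace formula has no three-dimensional counterpart, whatever analytic functions of one variable are admitted. This supports the choice in [25] to build fast algorithms on the integral representation.

The results concern exact finite formulas, and they place no restriction on approximations or infinite series. Media of unbounded depth with three or more layers, and lossy slabs, are not covered.

## Appendix A. Proof of Lemma 3.1

(i) Take a shortest $\mathbb K$-linear relation among elements of $\mathcal H$, with one coefficient equal to $1$. Differentiation shows that all its coefficients are constants. This proves injectivity. Every finite-dimensional submodule has a basis in $\mathcal H$, because $\mathbb K$ contains fundamental matrices. Conversely, each element of $\mathbb K\mathcal H$ lies in such a submodule.

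(ii) Expand $\omega\in\mathcal H_g$ in an $L_g$-basis of $\mathcal M_g$. Since $D_g\omega=0$, the coefficients lie in $L_g$, so $\omega\in\mathcal M_g$. It follows that $\mathrm d\omega$ lies in the exterior square of
$$\mathbb K\,\mathrm dL_g=\mathbb K\,\mathrm dg\oplus\mathcal C_g.$$
By Cartan's formula, the contraction of $\mathrm d\omega$ with $\partial_i$ is $\partial_i\omega=0$. Hence $\mathrm d\omega\in\Lambda^2\mathcal C_g$.

Write $\mathrm d\omega=\sum_l\alpha_l\wedge\beta_l$, where the $\alpha_l$ and $\beta_l$ together form a basis of a subspace $N\subset\mathcal C_g$. The component of the identity $\partial_i\mathrm d\omega=0$ in $N\otimes(\mathcal C/N)$ shows that $\partial_i\alpha_l,\partial_i\beta_l\in N$. Thus $N$ is a finite-dimensional submodule and has a basis in $\mathcal H_g$. The coefficients of $\mathrm d\omega$ in this basis are constants. The same argument, with $\mathcal C$ in place of $\mathcal C_g$, gives $\mathrm d\mathcal H\subset\Lambda^2_{\mathbb C}\mathcal H$.

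(iii) The derivation $(D_g\tilde g)^{-1}D_g$ vanishes on $L_g$ and acts on $L_{\tilde g}$ as $d/d\tilde g$. By the Wronskian criterion, elements of $L_{\tilde g}$ that are linearly independent over $\mathbb C$ remain so over $L_g$. The two fields are therefore linearly disjoint, and $\mathbb K\,\mathrm dL_g\cap\mathbb K\,\mathrm dL_{\tilde g}=0$.

(iv) We use characteristic varieties of finitely generated $\mathcal D$-modules, taken for the order filtration [12, Chapter 2 and Appendix D]. They are subsets of $\mathbb K^2$. The variety of a submodule of a sum lies in the union of the varieties of the summands. A module is finite-dimensional exactly when its variety is contained in $\{0\}$.

By (3.1), $\omega_j$ lies in a finite-dimensional $\mathbb K$-space stable under $D_{g_j}$. It is therefore annihilated by a monic polynomial in $D_{g_j}$. The variety of $\mathcal D\omega_j$ thus lies in the line $\ell_j$ on which the symbol of $D_{g_j}$ vanishes. These lines are distinct. On the other hand,
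$$\mathcal D\omega_j\subset\mathcal D\Big(\sum_l\omega_l\Big)+\sum_{l\ne j}\mathcal D\omega_l,$$
and the first module on the right is finite-dimensional. The variety of $\mathcal D\omega_j$ therefore also lies in $\{0\}\cup\bigcup_{l\ne j}\ell_l$, and hence in $\{0\}$. So $\mathcal D\omega_j$ is a finite-dimensional submodule of $\mathcal C_{g_j}$, and it has a basis in $\mathcal H_{g_j}$. ∎

## Appendix B. Proof of Lemma 4.2

*The equations.* Take $\boldsymbol x'=0$ and put
$$\mathcal P_j=(h\partial_{x_j}-x_j\partial_h)\Gamma+\partial_h\partial_{x_j},\qquad 1\le j\le n-1.$$
For $e=e^{\mathrm i\boldsymbol\xi\cdot\boldsymbol x-\gamma_1h}$, direct calculation gives
$$\mathcal P_j\frac{e}{\gamma_1\gamma_2}=-\mathrm i\,\partial_{\xi_j}(\gamma_2e).$$
The right side has integral zero, also for real wave numbers, since $\gamma_2e$ is continuous and has integrable derivatives. Thus $S$ is annihilated by the $\mathcal P_j$, by $\Delta+k_1^2$ and by the infinitesimal rotations of $\boldsymbol x$. Let $I$ be the left ideal that these operators generate in the Weyl algebra $\mathcal W$.

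In the variables $(\rho,h)$, the equations are $Q_1S=Q_2S=0$, where
$$Q_1=\partial_\rho^2+\frac{n-2}\rho\partial_\rho+\partial_h^2+k_1^2,\qquad Q_2=(h\partial_\rho-\rho\partial_h)\Gamma+\partial_h\partial_\rho.$$
Let $M$ be the differential module defined by $Q_1$ and $Q_2/\rho$. It is defined over $\mathbb C(\rho^2,h)$.

*Rank and exponents.* Since $\mathcal P_j$ commutes with $\Delta$, we have
$$\big(Q_1-(n-2)\rho^{-2}\big)Q_2=Q_2Q_1.$$
The principal symbols $\xi^2+\eta^2$ and $(h\xi-\rho\eta)\eta^2$ are coprime, and this identity lifts the one relation that generates their syzygies. Hence they generate the symbol ideal. Over $\mathbb C(\rho,h)$, the module $M$ thus has rank six, with basis
$$1,\quad\partial_\rho,\quad\partial_h,\quad\partial_\rho\partial_h,\quad\partial_h^2,\quad\partial_h^3.$$

Reduction to this basis by $Q_1$ and $Q_2/h$ uses only coefficients in
$$\mathcal O=\mathbb C[\phi^{\pm1},(1+\phi^2)^{-1},t^{-1}].$$
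Both $\partial_\rho$ and $\partial_h$ map $\mathcal O$ into $t^{-1}\mathcal O$. The matrices of the system therefore have entries in $\mathcal O$. Modulo $t^{-1}$, they represent multiplication by $\xi$ and $\eta$ in
$$\mathbb C(\phi)[\xi,\eta]\big/\big(\xi^2+\eta^2+k_1^2,\ (\xi-\phi\eta)(\eta^2-c^2)\big).$$
Since $\partial_t=\phi\partial_\rho+\partial_h$, the eigenvalues of the leading matrix are the values of $\phi\xi+\eta$ at the six common zeros. They are $\pm\mathrm ik_1\sqrt{1+\phi^2}$ and $\pm c\pm\mathrm ik_2\phi$. As they are distinct, the exponents are these values multiplied by $t$.

*Irreducibility over $\mathbb C(\rho^2,h)$.* Apply the Fourier automorphism of $\mathcal W$, which sends $(\partial_{\boldsymbol x},\partial_h)$ to $(\boldsymbol\zeta,\eta)$ and $(\boldsymbol x,h)$ to $-(\partial_{\boldsymbol\zeta},\partial_\eta)$. The module $\mathcal W/I$ becomes a module supported on the smooth connected quadric
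$$\Sigma=\{\boldsymbol\zeta\cdot\boldsymbol\zeta+\eta^2=-k_1^2\}.$$
By Kashiwara's equivalence [12, Theorem 1.6.1], it corresponds to a cyclic $\mathcal D_\Sigma$-module. With $z=\eta^2-c^2$, the generator is annihilated by the rotations of $\boldsymbol\zeta$ and by the operators $(\eta\partial_{\zeta_j}-\zeta_j\partial_\eta)\circ z+\eta\zeta_j$.

Rotations span the tangent spaces of $\Sigma$, because $k_1\ne0$. Away from $z=0$, the relations therefore define the rank one connection generated by $z^{-1/2}$. On $z=0$ we have $\eta\ne0$ and $\boldsymbol\zeta\cdot\boldsymbol\zeta=-k_2^2\ne0$. There $z$ is a local coordinate, and the rotations of $\boldsymbol\zeta$ span the tangent spaces of its level sets. The relations become $z\partial_z+\frac12$ and the tangential derivatives.

The relations thus define $\mathcal O_\Sigma[1/z]z^{-1/2}$. This module is simple, since it has rank one and no nonzero submodule or quotient supported on $z=0$. Hence $\mathcal W/I$ is simple or zero, and so is its localization over $\mathbb C(\boldsymbol x,h)$. The pullback of $M$ by $\rho^2=|\boldsymbol x|^2$ is a nonzero quotient of this localization. Therefore $M$ is simple.

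*Irreducibility over $\mathbb A$.* The module $\mathbb A\otimes M$ is semisimple. Its simple summands have disjoint sets of exponents, so they are pairwise nonisomorphic. Conjugation over $\mathbb C(\rho^2,h)=\mathbb C(\phi^2,t)$ permutes them transitively.

The projections onto the summands are algebraic solutions of the endomorphism system, whose coefficients lie in $\mathcal O$. They are therefore unramified over $\{t\ne0\}\times\{\phi\ne0,\pm\mathrm i\}$. The fundamental group of this set is a product, so by the Riemann existence theorem [10] their entries lie in $\mathbb F(t^{1/N})$ for some $N$.

The automorphisms of this field over $\mathbb C(\phi^2,t)$ act termwise on Puiseux series. They permute the summands as they permute the exponents, namely through the two commuting sign changes $\rho\mapsto-\rho$ and $r\mapsto-r$. Each sign change fixes an exponent, and hence a summand. In a transitive abelian group, an element with a fixed point acts trivially. There is therefore only one summand. ∎
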